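\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\VC}{\mathsf{VCdim}(\mathsf{GNN})}
\newcommand{\COMB}{\mathsf{COMBINE}}
\newcommand{\AGG}{\mathsf{AGGREGATE}}
\newcommand{\READ}{\mathsf{READOUT}}
\newcommand{\cb}{\mathsf{comb}}
\newcommand{\ag}{\mathsf{agg}}
\newcommand{\rd}{\mathsf{read}}

\title{A short proof of the VC dimension bound for\\ Graph Neural Networks with Pfaffian activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Inverno, Bianchini and Scarselli gave an explicit bound on the Vapnik--Chervonenkis (VC) dimension of message passing Graph Neural Networks (GNNs) built from Pfaffian functions. Their argument rests on the theorem of Karpinski and Macintyre and on an estimate for the number of connected components of a Pfaffian set. We give a short proof that uses neither, and that quotes no result about Pfaffian functions or VC dimension. Each labeling of a sample is represented by the parameter vector nearest to a generic point, and these vectors are counted with the theorems of Rolle and B\'ezout. The resulting bound applies to all formats. It implies the published inequality, with its exact constants, whenever there are at least two parameters and the Pfaffian chains are nonempty, and also for the usual networks with sum aggregation. Examples show that, without conditions of this kind, the published inequality is false.
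\end{abstract}

\section{Introduction}

The VC dimension of a classifier controls how many examples are needed before its training error becomes a reliable estimate of its test error. For networks with smooth activations, such as the logistic sigmoid, the hyperbolic tangent and the arctangent, the known general bounds exploit the fact that these functions are \emph{Pfaffian}: they solve triangular systems of polynomial differential equations.

Graph Neural Networks (GNNs) apply the same parametric maps at every node of a graph, so the size of their computation depends on the input. The main theorem of D'Inverno, Bianchini and Scarselli \cite[Theorem 1]{dbs} bounds the VC dimension of a Pfaffian GNN by an explicit quantity of order $p^2L^2N^2d^2$. Here $p$ is the number of parameters, $L$ the number of layers, $N$ the maximum number of nodes and $d$ the feature dimension. Their proof relies on three substantial results. Labelings are bounded in terms of connected components of level sets \cite{km}, by an extension of Warren's topological argument \cite{warren}. Components are bounded in terms of solutions of square systems \cite{gv}. Finally, solutions are bounded by Khovanskii's theorem \cite{kh}.

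This work shows that the passage through connected components is unnecessary. The contributions are the following.
\begin{itemize}
\item We replace the first two results by one application of Lagrange multipliers (Lemma \ref{lem:nearest}), which leads directly from labelings to square systems. We prove the required form of the third in full (Lemma \ref{lem:count}). Beyond calculus, the proof uses only Sard's theorem, B\'ezout's inequality and the fact that a compact curve is a union of circles.
\item We obtain a bound for all formats (Theorem \ref{th:general}) and deduce from it the inequality of \cite{dbs}, with the same constants (Theorem \ref{th:main}).
\item Theorem \ref{th:main} has nondegeneracy conditions that are not written in \cite{dbs}. We show that the statement without them is false (Proposition \ref{prop:false}). In the excluded cases, Theorem \ref{th:general} still gives the order $p^2L^2N^2d^2$.
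\end{itemize}

Section \ref{sec:related} reviews earlier work and identifies the ideas we borrow. Section \ref{sec:notation} fixes the model, Section \ref{sec:main} states the results, and Section \ref{sec:discussion} comments on them. The proof is in Appendix \ref{app:proofs}. The counterexamples, which play no part in the proof, are in Appendix \ref{app:examples}.

\section{Related Work}\label{sec:related}

\paragraph{Generalization bounds for GNNs ---} The VC dimension of the original GNN model was bounded in \cite{sth}, and that of message passing GNNs with piecewise polynomial activations in \cite{morris}. The Pfaffian case for message passing GNNs is the subject of \cite{dbs}.

\paragraph{VC dimension ---} Goldberg and Jerrum \cite{gj} derived VC bounds for polynomial families from Warren's work, and Karpinski and Macintyre \cite{km} extended the method to smooth families. The later treatments known to us, including the textbook \cite{ab} and the recent accounts in \cite{bns} and \cite[Proposition C.7]{tfzz}, also go through connected components. The ingredients of our substitute are classical. Distance from a generic point is a standard tool of Morse theory \cite[\S6]{morse}. Sampling sign conditions at critical points is common in real algebraic geometry \cite{bpr}. Describing a labeling by a few examples is the idea of sample compression \cite{lw}. We are not aware of their earlier use to bypass the theorem of \cite{km}.

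\paragraph{Pfaffian functions ---} The elimination of a chain by Rolle's theorem is due to Khovanskii \cite{kh}, and Lotz and Natarajan \cite{ln} recently gave a self--contained account of it. Lemma \ref{lem:count} follows this argument. In particular, the auxiliary sphere equation appears in \cite{ln}, as does the observation that only the variables on which the chain depends raise the degree. Our modification allows some members of the chain to be polynomials in the earlier ones, and charges them only their degree. It is close in spirit to the intermediate variables of \cite[Chapters 7--8]{ab}.

\section{Notation and basic concepts}\label{sec:notation}

Logarithms are in base $2$, and smooth means $C^\infty$.

\paragraph{Graphs ---} An input is a graph $G$ with a node set $V$ of size at most $N$ and an attribute $\mathbf h_v^{(0)}\in\R^q$, $q\ge1$, at each node. We write $A_v$ for the column of the adjacency matrix that corresponds to $v$.

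\paragraph{Graph Neural Networks (GNNs) ---} A GNN with parameter vector $\theta\in\R^p$ computes, for $t=1,\dots,L$ and $v\in V$,
\begin{equation}\label{eq:gnn}
\begin{aligned}
\mathbf a_v^{(t)}&=\AGG^{(t)}\bigl(\lms \mathbf h_w^{(t-1)}\mid w\in V\rms,A_v;\theta\bigr),\\
\mathbf h_v^{(t)}&=\COMB^{(t)}\bigl(\mathbf h_v^{(t-1)},\mathbf a_v^{(t)};\theta\bigr),\\
o_G(\theta)&=\READ\bigl(\lms \mathbf h_v^{(L)}\mid v\in V\rms;\theta\bigr)\in\R .
\end{aligned}
\end{equation}
In agreement with the count of computation units in \cite{dbs}, the vectors $\mathbf a_v^{(t)}$ and $\mathbf h_v^{(t)}$ have $d$ components. Further components that do not depend on $\theta$, such as sums of attributes, are constants for our purposes and need not be counted. Our $p$ is the total $\bar p$ of \cite{dbs}; it does not matter how the parameters are distributed among the maps.

\paragraph{VC dimension ---} The GNN gives $G$ the label $1$ if $o_G(\theta)>0$, and $0$ otherwise. Any other fixed threshold can be absorbed in $\READ$. A set of $m$ graphs is \emph{shattered} if all $2^m$ labelings occur as $\theta$ varies, and $\VC$ is the supremum of the sizes of shattered sets.

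\paragraph{Pfaffian functions ---} Analytic functions $f_1,\dots,f_\ell$ on an open subset of a Euclidean space form a \emph{chain} of degree $\alpha$ if each $\partial f_j/\partial x_i$ is a polynomial of degree at most $\alpha$ in $x,f_1,\dots,f_j$. A polynomial of degree at most $\beta$ in $x,f_1,\dots,f_\ell$ is a \emph{Pfaffian function of format} $(\alpha,\beta,\ell)$. Here $\alpha,\beta\ge1$ and $\ell\ge0$, and any entry of a format may be increased.

We assume that the scalar components of $\COMB^{(t)}$, $\AGG^{(t)}$ and $\READ$ have formats $(\alpha_\cb,\beta_\cb,\ell_\cb)$, $(\alpha_\ag,\beta_\ag,\ell_\ag)$ and $(\alpha_\rd,\beta_\rd,\ell_\rd)$ in their arguments and parameters. Their domains must contain all the arguments that arise for $\theta\in\R^p$. As in \cite{dbs}, put
\begin{gather*}
\bar\alpha=\max\{\alpha_\ag+\beta_\ag-1+\alpha_\cb\beta_\ag,\ \alpha_\rd\},\qquad
\bar\beta=\max\{\beta_\cb,\beta_\rd\},\\
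H=LNd(\ell_\cb+\ell_\ag)+\ell_\rd,\qquad \bar\ell=pH,\qquad \bar s=LNd+Nq+1.
\end{gather*}
We also use the abbreviations
\[
g=\bar\alpha+\bar\beta-1,\qquad b=(2p-1)g+1,\qquad U=LNd+1,\qquad W=(\beta_\cb\beta_\ag)^{LNd}\beta_\rd .
\]
The definitions give
\begin{equation}\label{eq:g}
(\alpha_\ag+\beta_\ag-1)+(\alpha_\cb+\beta_\cb-1)\le g,\qquad \alpha_\rd+\beta_\rd-1\le g .
\end{equation}

\section{Theoretical results}\label{sec:main}

\subsection{Bounds based on the network hyperparameters}

The first theorem is what the proof gives directly. Its assumption $H\ge1$ can always be met by raising $\ell_\rd$ to $1$.

\begin{theorem}\label{th:general}
Consider the GNN of Eq.~\eqref{eq:gnn}, with $H\ge1$, and let
\[
K=2^{\bar\ell(\bar\ell-1)/2}\,(3pUg)^{\bar\ell}\,W^p\,\bigl((L+2)g\bigr)^{p-1}.
\]
On any $m\ge p$ graphs the GNN produces at most $(2em/p)^pK$ labelings. Moreover, for every $\kappa\ge\max\{4,(\log K)/p\}$,
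\[
\VC\le p\,(\kappa+\log\kappa+4).
\]
\end{theorem}

For fixed formats the bound is $O(p^2L^2N^2d^2)$. If also $\ell_\cb+\ell_\ag\ge1$, its leading term is $p^2H^2/2$, against $p^2H^2$ in \cite{dbs}. A comparison of constants then yields the main theorem of that paper.

\begin{theorem}\label{th:main}
Consider the GNN of Eq.~\eqref{eq:gnn}, with $p\ge2$. Assume that $\ell_\cb,\ell_\ag,\ell_\rd\ge1$ or, more generally, that
\begin{equation}\label{eq:cond}
\ell_\cb+\ell_\ag\ge1\qquad\text{and}\qquad W\le b^H .
\end{equation}
Then
\begin{equation}\label{eq:main}
\VC\le 2\log B+p(16+2\log\bar s),
\end{equation}
where
\[
B=2^{\frac{\bar\ell(\bar\ell-1)}2+1}(\bar\alpha+2\bar\beta-1)^{p-1}\bigl((2p-1)(\bar\alpha+\bar\beta)-2p+2\bigr)^{\bar\ell}.
\]
In particular, if $\bar\alpha,\bar\beta\le\gamma$, then
\begin{equation}\label{eq:expanded}
\VC\le p^2H^2+2p\log(3\gamma)+2pH\log\bigl((4\gamma-2)p+2-2\gamma\bigr)+p(16+2\log\bar s).
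\end{equation}
\end{theorem}

Positive chain lengths imply \eqref{eq:cond}, because then $W\le g^{2LNd+1}\le b^H$. Condition \eqref{eq:cond} also covers sum aggregation, where $\ell_\ag=0$ and $\beta_\ag=2$, as soon as $\ell_\cb,\ell_\rd\ge1$: in that case $W\le(2g)^{LNd}g\le b^H$. This includes the concrete networks studied in \cite{dbs}.

The statement in \cite{dbs} assumes neither $p\ge2$ nor \eqref{eq:cond}. It also prints \eqref{eq:expanded} without the factor $H$ in the third term, although that factor occurs in the derivation given there. These differences cannot be removed by a better proof.

\begin{proposition}\label{prop:false}
Inequality \eqref{eq:main} fails for some GNN in each of the following classes:
\begin{enumerate}
\item[(a)] $p=2$ and $\ell_\cb+\ell_\ag\ge1$, but $W>b^H$;
\item[(b)] $p=2$ and $\ell_\cb=\ell_\ag=0$;
\item[(c)] condition \eqref{eq:cond} holds, but $p=1$.
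\end{enumerate}
Without the factor $H$ in its third term, \eqref{eq:expanded} fails even for $p=2$ and $\ell_\cb=\ell_\ag=\ell_\rd=1$.
\end{proposition}

\subsection{Bounds based on the number of 1--WL colors}

Suppose that $\AGG^{(t)}$ depends only on $\theta$ and on the multiset of neighboring features. By induction on $t$, nodes with the same color after $t$ rounds of the Weisfeiler--Lehman (1--WL) test have the same functions $\mathbf a_v^{(t)}(\theta)$ and $\mathbf h_v^{(t)}(\theta)$. The list made in Lemma \ref{lem:gnn} then needs only one node of each color in each layer. If, in every input graph, the numbers of colors in rounds $1,\dots,L$ add up to at most $C_1$, Theorem \ref{th:general} therefore holds with $C_1$ in place of $LN$ in $H$, $U$ and $W$. For fixed formats this gives $O(p^2C_1^2d^2)$, the quadratic dependence on colors stated in \cite[Theorem 4]{dbs}.

\section{Discussion}\label{sec:discussion}

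The proof has a simple mechanism. A nearest point is held in place by at most $p$ graphs, each graph contributes at most $H$ chain functions, and eliminating a chain function at most doubles a degree. The product of the resulting $pH$ degrees produces the term $p^2H^2/2$.

The factor $W$ measures the polynomial dependence of the hidden features on the parameters. It is absent from \cite{dbs}, where the hidden features are placed among the input variables and so stay fixed while $\theta$ varies. Proposition \ref{prop:false} shows that this dependence has a real cost, and Theorem \ref{th:main} shows that the published constants absorb it under \eqref{eq:cond}. We do not claim that \eqref{eq:cond} is the weakest such condition, or that the quadratic dependence on $pH$ is optimal.

\appendix

\section{Proof of the main results}\label{app:proofs}

\subsection{Notation and results from the literature}

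Let $E$ be a smooth map. A solution $x$ of $E(x)=c$ is \emph{regular} if the differential $dE(x)$ is onto, and $c$ is a \emph{regular value} if all the solutions are regular. For $E:\R^r\to\R^r$, define
\[
Z(E)=\sup_{c\in\R^r}\#\{\text{regular solutions of }E(x)=c\}.
\]
We use three textbook facts.
\begin{itemize}
\item \emph{Sard's theorem} \cite[\S\S2--3]{milnor}. Almost every point in the target of a smooth map between manifolds is a regular value.
\item \emph{Compact curves} \cite[Appendix]{milnor}. A compact smooth $1$--manifold without boundary is a finite disjoint union of circles.
\item \emph{B\'ezout's inequality} \cite[Lemma 11.5.1]{bcr}. If the components of $E:\R^r\to\R^r$ are polynomials of degrees at most $e_1,\dots,e_r$, then $Z(E)\le e_1\cdots e_r$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:general}}

\subsubsection*{From labelings to equations}

Let $F_1,\dots,F_m:\R^p\to\R$ be smooth. For $I\subseteq\{1,\dots,m\}$ write $F_I=(F_i)_{i\in I}$. Put $E_I=F_I$ if $|I|=p$, and
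\[
E_I(\theta,\lambda)=\Bigl(\theta-\sum_{i\in I}\lambda_i\nabla F_i(\theta),\ F_I(\theta)\Bigr),\qquad\lambda\in\R^I,\qquad\text{if }|I|<p .
\]

\begin{lemma}\label{lem:nearest}
The number of labelings $(\mathbf 1[F_i(\theta)>0])_{i\le m}$, $\theta\in\R^p$, is at most $\sum_{|I|\le p}2^{|I|}Z(E_I)$.
\end{lemma}

\begin{proof}
Fix one parameter vector for each labeling $\sigma$ that occurs. If $\varepsilon>0$ is small enough, then for all $t\in(0,\varepsilon)^m$ each closed set
\[
C_\sigma=\{\theta:\ F_i(\theta)\ge t_i\text{ if }\sigma_i=1,\quad F_i(\theta)\le t_i\text{ if }\sigma_i=0\}
\]
contains the vector fixed for $\sigma$. By Sard's theorem, we can choose $(a,t)\in\R^p\times(0,\varepsilon)^m$ so that $t_I$ is a regular value of $F_I$ for every nonempty $I$, and $(a,t_I)$ is a regular value of $E_I$ whenever $|I|<p$.

Let $\theta$ be a point of $C_\sigma$ nearest to $a$, and let $I=\{i:F_i(\theta)=t_i\}$. The gradients $\nabla F_i(\theta)$, $i\in I$, are independent, so $|I|\le p$. If $|I|=p$, then $\theta$ is a regular solution of $E_I=t_I$. Suppose $|I|<p$. Near $\theta$ the manifold $\{F_I=t_I\}$ lies in $C_\sigma$, so the Lagrange multiplier rule gives $\theta-a=\sum_{i\in I}\lambda_i\nabla F_i(\theta)$ for some $\lambda$. Thus $(\theta,\lambda)$ is a solution of $E_I=(a,t_I)$, and it is regular by the choice of $(a,t)$.

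In both cases $\theta$ determines $\sigma_i$ for all $i\notin I$. Hence each solution accounts for at most $2^{|I|}$ labelings.
\end{proof}

\subsubsection*{A bound on the number of solutions}

Let $u=(u_1,\dots,u_n)$ be a chain of degree $\Delta$ in the variable $\theta\in\R^p$. We allow some of its members to be \emph{marked}. A marked member comes with an identity $u_j=P_j(\theta,u_1,\dots,u_{j-1})$, where $P_j$ is a polynomial.

\begin{lemma}\label{lem:count}
Suppose that $u$ has at most $\ell$ unmarked members. Let $x\in\R^r$ have $\theta$ as its first $p$ coordinates, and let the components of $E:\R^r\to\R^r$ be polynomials in $(x,u(\theta))$. Let the positive integers $e_1,e_2,\dots$ bound the degrees of these $r$ polynomials, followed by the degrees of the $P_j$. Then, for every integer $D\ge p\Delta+1+\sum_i(e_i-1)$,
\begin{equation}\label{eq:count}
Z(E)\le 2^{\ell(\ell-1)/2}D^\ell\prod_i e_i .
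\end{equation}
\end{lemma}

\begin{proof}
Adjoin an unknown $z$ and a component $|x|^2+z^2+|u|^2$. Given finitely many regular solutions of $E=c$, set the new component equal to a large constant. Each of them then yields two regular solutions of the enlarged system, while $\prod e_i$ doubles and $\sum(e_i-1)$ grows by $1$. After renaming, it is therefore enough to prove \eqref{eq:count} under the assumptions
\[
E_1=|x|^2+|u|^2,\qquad e_1=2,\qquad D\ge p\Delta+\sum_i(e_i-1).
\]

We use induction on $n$. The case $n=0$ is B\'ezout's inequality. For $n\ge1$, replace $u_n$ by a new unknown $y$ in the polynomials that define $E$. This gives a map $\Phi:\R^{r+1}\to\R^r$. Its first component has the assumed form for the unknowns $(x,y)$ and the chain $u_1,\dots,u_{n-1}$. In particular, its level sets are compact. Put $h=y-u_n(\theta)$. On $\{h=0\}$ we have $\Phi=E$ and $\det d(\Phi,h)=\det dE$. So the regular solutions of $E=c$ correspond to those of $(\Phi,h)=(c,0)$.

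If $u_n$ is marked, then $h=y-P_n$. Thus $(\Phi,h)$ is a system over the shorter chain with the same list of degrees, and the induction hypothesis gives \eqref{eq:count}.

If $u_n$ is unmarked, write out the matrix $d(\Phi,h)$ using the differential equations of the chain, and replace $u_n$ by $y$ in the last row. The determinant $J$ of the result is a polynomial in $(x,y,u_1,\dots,u_{n-1})$, and it equals $\det d(\Phi,h)$ on $\{h=0\}$. The entries have degree at most $e_i-1$ in row $i\le r$ and $0$ in the last row, except that $\Delta$ must be added in the $p$ columns of $\theta$. Hence $\deg J\le D$.

We claim that $Z(E)\le Z(\Phi,J)$. Take finitely many regular solutions of $E=c$. By the inverse function theorem they persist under small changes of $c$, so by Sard's theorem we may assume that $c$ is a regular value of both $E$ and $\Phi$. Then $\Gamma=\Phi^{-1}(c)$ is a finite union of circles. The cofactors of the last row of $d(\Phi,h)$ form a nowhere vanishing tangent field on $\Gamma$, and the derivative of $h$ along this field is $\det d(\Phi,h)$. So the zeros of $h$ on $\Gamma$ are simple and finite in number, and $J$ has opposite signs at consecutive zeros. For every sufficiently small $\delta$, each open arc between consecutive zeros therefore contains a point where $J=\delta$. There are as many such arcs as zeros. If $\delta$ is chosen to be a regular value of $J|_\Gamma$, these points are regular solutions of $(\Phi,J)=(c,\delta)$. This proves the claim.

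The list of degrees for $(\Phi,J)$ has the one additional entry $D$, so the induction hypothesis applies with $\ell-1$ and $2D$. It gives
\[
Z(E)\le 2^{(\ell-1)(\ell-2)/2}(2D)^{\ell-1}\,D\prod_ie_i=2^{\ell(\ell-1)/2}D^\ell\prod_ie_i .\qedhere
\]
\end{proof}

\subsubsection*{The chain of a GNN}

\begin{lemma}\label{lem:gnn}
For each input $G$, the function $o_G(\theta)$ belongs to a chain of degree $\Delta=(L+1)g$ with at most $H$ unmarked members. The marked members have degree bounds $e_j$ with $\prod e_j\le W$ and $\sum(e_j-1)\le U(g-1)$.
\end{lemma}

\begin{proof}
Go through the scalar components in Eq.~\eqref{eq:gnn} in the order of evaluation. For a component of format $(\alpha,\beta,\ell)$, list its $\ell$ chain functions, evaluated at its arguments, as unmarked members. Then list the component itself as a marked member of degree $\beta$. Its arguments are constants, coordinates of $\theta$ or earlier members. If their $\theta$--derivatives are polynomials of degree at most $\delta$ in $\theta$ and the earlier members, the chain rule gives degree at most $\delta+\alpha+\beta-1$ for the derivatives of the new members. By \eqref{eq:g}, this degree grows by at most $g$ in each layer and at the readout. The counts follow from the definitions of $H$ and $W$, and from the inequalities $\beta_\ag+\beta_\cb-2\le g-1$ and $\beta_\rd-1\le g-1$.
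\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Given graphs $G_1,\dots,G_m$, let $F_i=o_{G_i}$. For $|I|\le p$, concatenate the chains of the graphs $G_i$, $i\in I$. Over this chain the components $F_i$ of $E_I$ have degree $1$. The other $p$ components, present only when $|I|<p$, have degree at most $\Delta+1$. Since $\Delta\le Ug$, we have $2p\Delta+1+pU(g-1)\le 3pUg$, so Lemma \ref{lem:count} applies with $D=3pUg$. There are at most $\bar\ell$ unmarked members, and at most $\bar\ell-1$ if $|I|<p$. Hence
\[
Z(E_I)\le 2^{\bar\ell(\bar\ell-1)/2}\,W^p\max\bigl\{D^{\bar\ell},\ D^{\bar\ell-1}(\Delta+1)^p\bigr\}\le K,
\]
because $\Delta+1\le(L+2)g\le D$. By Lemma \ref{lem:nearest}, for $m\ge p$ the number of labelings is at most $2^pK\sum_{k\le p}\binom mk\le(2em/p)^pK$.

If $m=px\ge p$ graphs are shattered, it follows that $2^x/x\le2e\,2^\kappa$. The number $x_0=\kappa+\log\kappa+4$ is at most $5\kappa/2$, so $2^{x_0}/x_0\ge\frac{32}5\,2^\kappa>2e\,2^\kappa$. Since $2^x/x$ increases for $x\ge2$, we conclude that $x<x_0$.
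\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Only arithmetic remains. The assumptions give $U\le H+1$, $3pg\le2b$ and $W\le b^H$. Also $3\le L+2\le\bar s$ and $b\ge7$. Theorem \ref{th:general} therefore applies with
\[
\kappa=\tfrac12H(\bar\ell-1)+2H\log b+H\log(2H+2)+\log\bar s+\bigl(1-\tfrac1p\bigr)\log g .
\]
The last factor of $B$ is $b^{\bar\ell}$, and $\bar\alpha+2\bar\beta-1\ge g$. So the right side of \eqref{eq:main}, divided by $p$, is at least
\[
H(\bar\ell-1)+2H\log b+2\bigl(1-\tfrac1p\bigr)\log g+16+2\log\bar s .
\]
Put $z=H\bar\ell=pH^2\ge2H^2$. Comparing the last display with $\kappa+\log\kappa+4$, and using $1-1/p\ge1/2$, we see that it suffices to prove
\begin{equation}\label{eq:arith}
\log\kappa+H\log(2H+2)+\tfrac12H\le\tfrac12z+12+\log(\bar s\sqrt g).
\end{equation}
From $\log y\le2\sqrt y$, $b\le2pg$ and $\log(2H+2)\le2H$ we get
\[
\kappa\le z+4z\sqrt g+z+2\sqrt{\bar sg}\le4z\bar s\sqrt g .
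\]
Next apply $\log y\le(y+1)/2$ to $y=z/4$ and to $y=H+1$, and use $\frac52H\le\frac14H^2+\frac{25}4$. This gives
\[
\log(4z)+H\log(2H+2)+\tfrac12H\le\tfrac18z+\tfrac92+\tfrac12H^2+\tfrac52H\le\tfrac18z+\tfrac34H^2+11\le\tfrac12z+11 .
\]
The last two displays prove \eqref{eq:arith}, and hence \eqref{eq:main}. Inequality \eqref{eq:expanded} follows by expanding $2\log B$, since $\bar\ell(\bar\ell-1)+2\le\bar\ell^2$ for $\bar\ell\ge2$. \qed

\section{Proof of Proposition \ref{prop:false}}\label{app:examples}

In all the examples $N=d=q=1$, and the input is a single node with a loop and an attribute $x$. The map $\AGG^{(1)}$ is zero, and $\READ$ is the identity, of format $(1,1,0)$.

\paragraph{Cases (a) and (b), and the factor $H$ ---} Take $p=2$ and $L=5$. For a large integer $c$, put $r=2^c$, $k=12c$ and $M=2^k=r^{12}$. Let $T_r$ be the Chebyshev polynomial, defined by $T_r(\cos\varphi)=\cos r\varphi$. In layers $2,\dots,5$ set $\AGG(h)=T_r(f(h))$, where $f=T_r$ is a chain of length one, and set $\COMB(h,a)=T_r(a)$. The output is then $T_M(h^{(1)})$.

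Choose $2k$ distinct attributes $x_{ij}$, with $1\le i\le k$ and $j\in\{1,2\}$. By interpolation in $x$, there is a polynomial $\COMB^{(1)}$ of degree at most $r+2k\le2r$ whose value at $x_{ij}$ is the Taylor polynomial of order $r$ of $\cos(2^{-i}\theta_j)$ at $0$. For $\theta\in[0,\pi]^2$ the Taylor error is at most $2^{r+1}/(r+1)!=o(M^{-3})$. Since $T_M'=O(M^2)$ on $[-1-M^{-2},1+M^{-2}]$, the output on $x_{ij}$ is
\[
\cos(2^{k-i}\theta_j)+o(1/M).
\]
At the midpoints of the $M$ equal subintervals of $[0,\pi]$, the functions $\cos\varphi,\cos2\varphi,\dots,\cos2^{k-1}\varphi$ take all $2^k$ sign patterns, with absolute values at least $1/M$. As $\theta_1$ and $\theta_2$ can be chosen independently, $\VC\ge2k=24c$ for large $c$.

This network has the formats $(r,r,1)$ for $\AGG$ and $(1,2r,0)$ for $\COMB$. Thus $H=5$, $\bar\ell=10$ and $\bar\alpha,\bar\beta=O(r)$, and the right side of \eqref{eq:main} is $22c+O(1)$. Also $W=(2r^2)^5>b^5$ for large $c$. This proves (a).

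We may instead regard $\AGG$ as a polynomial, of format $(1,r^2,0)$. Then $H=0$, and the right side of \eqref{eq:main} is $4c+O(1)$. This proves (b).

Finally, return to the first formats and raise all chain lengths to $1$. Without the factor $H$ in its third term, the right side of \eqref{eq:expanded} would be $8c+O(1)$.

\paragraph{Case (c) ---} Take $p=L=1$. A balanced Gray code \cite{gray} lists all $2^m$ binary words of length $m$ so that each bit changes $O(2^m/m)$ times along the list. Place a simple root between consecutive positions at which bit $i$ changes. This gives a polynomial $Q_i(\theta)$ of degree $O(2^m/m)$ such that $Q_i(j)>0$ exactly when bit $i$ of word $j$ is $1$.

Choose an integer $r=\Theta(\sqrt{2^m/m})$ with $\deg Q_i<r^2$ for all $i$. Each $Q_i$ is a polynomial of degree at most $2r$ in $\theta$ and the chain function $\theta^r$. Interpolation in $x$ gives a map $\COMB^{(1)}$ of format $(r,2r+m,1)$ whose value at $x=i$ is $Q_i(\theta)$. Therefore $\VC\ge m$.

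Give $\AGG$ the format $(1,1,0)$. Then $H=1$ and $W=2r+m\le b$, so \eqref{eq:cond} holds. However, the right side of \eqref{eq:main} is $2\log r+O(1)=m-\log m+O(1)$, which is less than $m$ for large $m$. \qed

\end{document}
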